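# ON THE BRØNDSTED–ROCKAFELLAR THEOREM: A PROOF BY HALVING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Throughout, $E$ is a real Banach space and $E^*$ is its dual, both with their norm topologies. We fix a convex, lower semicontinuous (l.s.c.) function $f:E\to\,]-\infty,\infty]$ which is proper, meaning that $\operatorname{dom}f=\{x\mid f(x)<\infty\}$ is nonempty. We write $x^*\in\partial f(x)$, and call $x^*$ a *subgradient* of $f$ at $x$, when

$$f(z)\ge f(x)+\langle z-x,x^*\rangle\qquad\text{for all } z\in E. \tag{1.1}$$

Let $\bar f$ agree with $f$ at the points having a subgradient and be $+\infty$ elsewhere. Brøndsted and Rockafellar [5, Theorem 2] proved that, for every $y\in E$,

$$f(y)=\liminf_{x\to y}\bar f(x), \tag{A}$$

$$f(y)=\sup\{f(\bar x)+\langle y-\bar x,\bar x^*\rangle\mid \bar x\in E,\ \bar x^*\in\partial f(\bar x)\}. \tag{B}$$

(The point $x=y$ is allowed in the lower limit.) They also proved the corresponding statements (A\*) and (B\*) for the conjugate function

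$$f^*(x^*)=\sup\{\langle x,x^*\rangle-f(x)\mid x\in E\}, \tag{1.2}$$

in the strong form where only subgradients of $f^*$ lying in $E$ are admitted. Accordingly, $\partial f^*(x^*)$ will always denote the set of those subgradients.

The proof in [5] adapts the method of Bishop and Phelps [2]. It orders $\operatorname{dom}f$, applies Zorn's lemma, shows that a maximal chain converges, and separates the epigraph from a cone at the limit. The usual proof today obtains this point from Ekeland's variational principle [6] and finishes with the same separation or with the sum rule; see [3], [9, Theorem 3.17]. The order argument then reappears in the usual proof of the principle.

A different route, and the closest to ours, is due to Marques Alves and Svaiter [8, Theorem 3.4]; see also Voisei and Zălinescu [11, Theorem 4]. Working with a more general class of monotone operators, they drive a duality gap to zero along a Cauchy sequence in $E\times E^*$. We take this plan from them. Their inductive step applies Fenchel duality on $E\times E^*$ with a quadratic penalty, which brings in $E^{**}$, and then estimates an approximate minimizer.

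We shall prove all four statements from one elementary alternative: *the gap between $f$ and an affine minorant at a point can be halved either by moving the point or by tilting the minorant.* If no nearby point will do, a horizontal ball lies under the graph, and separating it from the epigraph supplies the tilt. Repeating this step gives the approximation lemma of [5] with its exact constants. There is no ordering, variational principle, sum rule or penalty function, and the iteration has no error terms. Convergence comes from one geometric series and one telescoping series.

The alternative is akin to the one behind the $\epsilon$-subgradient descent method of Bertsekas and Mitter [1]; a variant of that method is applied to the integration of subdifferentials in [7]. What appears to be new is its exact form, Lemma 1, and the resulting proof of Lemma 2. The short deduction in §4 follows [5].

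**2. Halving the gap.** We quote two standard forms of the Hahn–Banach theorem.

*Separation* [10, Theorem 3.4(a)]. If $U$ and $C$ are disjoint nonempty convex subsets of a real normed space and $U$ is open, there are a continuous linear functional $L$ and a number $c$ with $L<c$ on $U$ and $L\ge c$ on $C$.

*Biconjugation* [4, Theorem 1.11]. For a l.s.c. proper convex function $f$ on a real normed space $E$,

$$f(x)=\sup\{\langle x,x^*\rangle-f^*(x^*)\mid x^*\in E^*\}\qquad\text{for all }x\in E. \tag{2.1}$$

The first is used only in Lemma 1. The second is needed only for the passage from Lemma 2 to the theorem.

Define the *gap* of a pair $x\in E$, $x^*\in E^*$ by

$$\gamma(x,x^*)=f(x)+f^*(x^*)-\langle x,x^*\rangle=\sup_{z\in\operatorname{dom}f}\,[\,f(x)+\langle z-x,x^*\rangle-f(z)\,]. \tag{2.2}$$

It takes values in $[0,\infty]$. It is l.s.c. on $E\times E^*$, because $f$ and $f^*$ are l.s.c. and the pairing is continuous. By (1.1) it vanishes exactly when $x^*\in\partial f(x)$, and by (2.1) it vanishes exactly when $x\in\partial f^*(x^*)$.

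LEMMA 1. *Let $r>0$, $\mu\ge0$ and $\gamma(x,x^*)\le 2r\mu$. Then there are $y\in E$ and $y^*\in E^*$ such that*

$$\|y-x\|\le r,\qquad \gamma(y,y^*)\le r\,(\mu-\|y^*-x^*\|). \tag{2.3}$$

PROOF. Let $B$ be the open ball with center $x$ and radius $r$, and let $h$ be the convex function $\gamma(\,\cdot\,,x^*)$. If $h(y)\le r\mu$ for some $y\in B$, take this $y$ and $y^*=x^*$.

Otherwise the open convex set $U=B\times\,]-\infty,r\mu[$ misses the epigraph $C=\{(z,t)\mid t\ge h(z)\}$. Separate them by $L(z,t)=st-\langle z,u\rangle$ and $c$, where $s\in\mathbb R$ and $u\in E^*$. The point $(x,h(x))$ of $C$ lies directly above points of $U$, so $s>0$, and we may assume $s=1$. The affine function $b(z)=c+\langle z,u\rangle$ then satisfies

$$b\le h\ \text{ on }E,\qquad b\ge r\mu\ \text{ on }B.$$

The infimum of $b$ on $B$ is $b(x)-r\|u\|$, so $b(x)\ge r\mu+r\|u\|$. Take $y=x$ and $y^*=x^*+u$. By (2.2),

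$$\gamma(x,y^*)=\sup_{z\in\operatorname{dom}f}\,[\,h(x)-h(z)+b(z)-b(x)\,]\le h(x)-b(x)\le r\mu-r\|u\|.\qquad\blacksquare$$

**3. Passage to the limit.** In (2.3), the size of the tilt is deducted from $\mu$. Since gaps are nonnegative, successive tilts can never add up to more than the initial $\mu$.

LEMMA 2. *Let $\lambda>0$, $\mu\ge0$ and $\gamma(x,x^*)\le\lambda\mu$. Then there are $\bar x\in E$ and $\bar x^*\in\partial f(\bar x)$ with $\|\bar x-x\|\le\lambda$ and $\|\bar x^*-x^*\|\le\mu$.*

PROOF. Start from $x_0=x$, $x_0^*=x^*$, $\mu_0=\mu$. Suppose that

$$\gamma(x_n,x_n^*)\le 2^{-n}\lambda\mu_n. \tag{3.1}$$

Then $\mu_n\ge0$, because $\gamma\ge 0$. Lemma 1 with $r=2^{-n-1}\lambda$ gives $x_{n+1}$ and $x_{n+1}^*$ satisfying (3.1) for $n+1$, where

$$\|x_{n+1}-x_n\|\le2^{-n-1}\lambda,\qquad \mu_{n+1}=\mu_n-\|x_{n+1}^*-x_n^*\|.$$

Hence $\sum\|x_{n+1}-x_n\|\le\lambda$ and $\sum\|x_{n+1}^*-x_n^*\|\le\mu$. As $E$ and $E^*$ are complete, the two sequences have limits $\bar x$ and $\bar x^*$, within $\lambda$ of $x$ and within $\mu$ of $x^*$ respectively. The right side of (3.1) is at most $2^{-n}\lambda\mu$ and $\gamma$ is l.s.c., so $\gamma(\bar x,\bar x^*)=0$. $\blacksquare$

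REMARK. With $\mu=\epsilon/\lambda$, the hypothesis says that $x^*$ is an $\epsilon$-subgradient of $f$ at $x$. Thus Lemma 2 is the full Lemma of [5, §3], including the borderline case $\gamma(x,x^*)=\epsilon$. The iteration of [8, Theorem 3.4] assumes a strict inequality there.

**4. The theorem.** It remains to apply Lemma 2 with one of its two radii small.

THEOREM. *Let $f$ be a l.s.c. proper convex function on a real Banach space $E$. Then $f$ satisfies* (A) *and* (B), *and $f^*$ satisfies* (A\*) *and* (B\*), *that is, the same conditions on $E^*$ with subgradients taken in $E$.*

PROOF. The inequality $\le$ in (A) holds because $f$ is l.s.c. and $f\le\bar f$. For the reverse inequality we may assume $y\in\operatorname{dom}f$. Given $\epsilon>0$, use (2.1) to choose $y^*$ with $\gamma(y,y^*)\le\epsilon$. For each $\lambda>0$, Lemma 2 with $\mu=\epsilon/\lambda$ gives $\bar x^*\in\partial f(\bar x)$ with $\|\bar x-y\|\le\lambda$ and

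$$f(\bar x)\le f(y)+\langle\bar x-y,\bar x^*\rangle\le f(y)+\lambda(\|y^*\|+\mu)=f(y)+\lambda\|y^*\|+\epsilon.$$

Letting $\lambda\to0$ and then $\epsilon\to0$ proves (A).

In (A\*), the inequality $\le$ again follows from lower semicontinuity. Given $y^*\in\operatorname{dom}f^*$ and $\epsilon>0$, use (1.2) to choose $y\in E$ with $\gamma(y,y^*)\le\epsilon$. For each $\mu>0$, Lemma 2 with $\lambda=\epsilon/\mu$ gives $\bar x\in\partial f^*(\bar x^*)$ with $\|\bar x^*-y^*\|\le\mu$ and

$$f^*(\bar x^*)\le f^*(y^*)+\langle\bar x,\bar x^*-y^*\rangle\le f^*(y^*)+\mu\|y\|+\epsilon.$$

Letting $\mu\to0$ and then $\epsilon\to0$ proves (A\*).

Finally, whenever $\gamma(\bar x,\bar x^*)=0$ we have

$$f(\bar x)+\langle y-\bar x,\bar x^*\rangle=\langle y,\bar x^*\rangle-f^*(\bar x^*),\qquad f^*(\bar x^*)+\langle\bar x,y^*-\bar x^*\rangle=\langle\bar x,y^*\rangle-f(\bar x).$$

By the first identity, the supremum in (B) is the supremum (2.1) for $f(y)$, restricted to those $\bar x^*$ with $\partial f^*(\bar x^*)\ne\varnothing$. By (A\*), each $x^*\in\operatorname{dom}f^*$ is a limit of such $\bar x^*$ with $f^*(\bar x^*)\to f^*(x^*)$. The restriction therefore leaves the supremum unchanged, and (B) follows. In the same way, the second identity, (1.2) and (A) give (B\*). $\blacksquare$

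REMARK. The two results quoted in §2, and Lemma 1 itself, hold in every normed space, whereas the theorem can fail in an incomplete one [5, §5]. Completeness is used only once, to sum the series in Lemma 2.
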